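\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\At}{\widetilde A}
\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\no}[1]{\|#1\|_{\ell^1}}
\newcommand{\nt}[1]{\|#1\|_{\ell^2}}
\newcommand{\nin}[1]{\|#1\|_{\ell^\infty}}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Nashed's types and the best rates of $\ell^1$-regularization]
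{Nashed's types of ill-posedness and the best possible rates of $\ell^1$-regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the convergence rates that $\ell^1$-regularization can reach for a linear operator equation in a Hilbert space when the orthonormal basis is free. If the equation is ill-posed of type~I in Nashed's sense, there is a basis in which every solution with summable coefficients is recovered as accurately as in denoising. For data in a Hilbert space or an $L^q$-space, $q<\infty$, no equation of type~II has this property. Both facts follow from a necessary and sufficient condition for the attainability of a rate, valid for every Banach data space. For Hilbert data spaces we also express the worst-case error in the best basis through the singular values, for every coefficient sequence and noise level, up to constants independent of the operator. For type~I the denoising rate is then reached by an arbitrarily small rotation of any given basis.
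\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Convergence rates for $\ell^1$-regularization with non-sparse solutions were first obtained in \cite{BFH13}. Flemming, Hofmann and Veseli\'c \cite{FHV15} improved these rates and studied them alongside Nashed's division of ill-posed equations into types~I and~II (cf.~\cite{Nashed87}), showing that type~II means strict singularity of the injective forward operator. Both subjects have advanced since. The hypotheses for rates were weakened in \cite{FHV16}, and by \cite{FG18} injectivity and weak*-to-weak continuity always yield some rate, without control of its speed. Optimal rates and converse results are available under two-sided smoothing assumptions, typically that the norm of the data is equivalent to a weighted $\ell^2$-norm of the coefficients (cf.~\cite{HM19,MH21}, and \cite{RBHR26} for a statistical setting). Nashed's classification was extended to non-injective operators in \cite{HK25,FH25}. To our knowledge, however, it has remained unknown whether the type of the underlying equation has any bearing on how fast $\ell^1$-regularization can converge. The examples in \cite{FHV15} suggest that it has none: the Ces\`aro operator, which is of type~I, shows a rate that also occurs for compact operators. We prove that the type does decide the rate once the basis is allowed to vary.

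We work in the setting of \cite{FHV15}. All spaces are real, $X$ is an infinite dimensional separable Hilbert space, $Y$ is a Banach space, and $\At:X\to Y$ is linear, bounded and injective. The equation
\begin{equation}\label{eq:op}
\At\,\widetilde x=y
\end{equation}
is to be solved from data $\yd\in Y$ with $\|\yd-y\|_Y\le\delta$, where $\delta>0$. For an orthonormal basis $U=\{u^{(k)}\}_{k\in\N}$ of $X$ we put
$$L_Ux:=\sum_{k=1}^\infty x_ku^{(k)},\qquad A=A_U:=\At\circ L_U:\ell^1\to Y,$$
and we assume $y=A\xdag$ with $\xdag\in\ell^1$. Fix $1<p<\infty$ and $1<\tau_1\le\tau_2<\infty$. By a \emph{regularized solution} we mean any minimizer $x$ of
\begin{equation}\label{eq:tik}
\frac1p\|Ax-\yd\|_Y^p+\alpha\no{x}\to\min,\qquad x\in\ell^1,
\end{equation}
for some $\alpha>0$, which obeys the discrepancy principle
\begin{equation}\label{eq:dp}
\tau_1\delta\le\|Ax-\yd\|_Y\le\tau_2\delta .
\end{equation}
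If $\|\yd\|_Y\le\tau_1\delta$, then $x=0$ counts as a regularized solution. The \emph{worst-case error} $E_U(\xdag,\delta)$ is the supremum of $\no{x-\xdag}$ over all data of noise level $\delta$ and all corresponding regularized solutions.

Let $e^{(k)}$ be the unit sequences and $P_S$ the coordinate projection onto $S\subset\N$. For a nondecreasing sequence $\gamma=(\gamma_n)_{n\in\N}$ of positive numbers, with $\gamma_0:=0$, we set
\begin{equation}\label{eq:phi}
\sigma_n(x):=\inf_{|S|\le n}\no{x-P_Sx},\qquad
\varphi_\gamma(x,\delta):=\inf_{n\ge0}\bigl(\sigma_n(x)+\gamma_n\delta\bigr).
\end{equation}
These are the rate functions of \cite{BFH13,FHV15}, in the form given in \cite{FHV16} which does not depend on the positions of the large coefficients.

\begin{definition}\label{def:attain}
The basis $U$ \emph{attains} $\gamma$ if there is a constant $C$ such that
$$E_U(\xdag,\delta)\le C\,\varphi_\gamma(\xdag,\delta)\qquad\text{for all }\xdag\in\ell^1\text{ and all }\delta>0 .$$
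We call $\gamma$ \emph{attainable} if some orthonormal basis of $X$ attains it.
\end{definition}

The reference case is denoising in $\ell^q$, $2\le q\le\infty$, where $\At$ is the embedding of $\ell^2$ into $\ell^q$ and the standard basis attains $\gamma_n=n^{1-1/q}$ (cf.~\cite[Section~5]{FHV15}). Our main results are as follows.
\begin{itemize}
\item Every equation of type~I attains $\gamma_n=\sqrt n$, the rate of the identity operator. If $Y$ is a Hilbert space or an $L^q$-space, $1\le q<\infty$, then an equation of type~II either has the best rate $\gamma_n=n^{1-1/q}$ with $q>2$, or attains no $\gamma$ at all (Theorem~\ref{thm:types}).
\item If $Y$ is a Hilbert space and $s_k$ are the singular values (approximation numbers) of the possibly non-compact operator $\At$, then
$$\inf_U E_U(\xdag,\delta)\;\asymp\;\inf_{n\ge0}\Bigl(\sigma_n(\xdag)+\delta\Bigl(\sum_{k=1}^ns_k^{-2}\Bigr)^{1/2}\Bigr)$$
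for all $\xdag\in\ell^1$ and $\delta>0$, with constants depending only on $\tau_2$ (Theorem~\ref{thm:best}). The lower bound needs no link condition between operator and basis.
\end{itemize}
When bases are compared, the coefficient sequence $\xdag$ is held fixed, not the element $L_U\xdag$. Thus the results describe how much a sparsity assumption can achieve for a given operator. They do not assert that a given signal is compressible in the bases we construct.

The paper proceeds as follows. Section~\ref{s2} collects two standard facts on regularized solutions. Section~\ref{s3} characterizes the attainable rates, and Section~\ref{s4} translates this characterization into Nashed's types. Section~\ref{s5} treats Hilbert data spaces and returns to the examples of \cite{FHV15}.

\section{Existence and error bounds for $\ell^1$-regularized solutions}\label{s2}

We include short proofs of the two known facts that we need.

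\begin{proposition}\label{pro:exist}
Regularized solutions exist for all data. Each of them satisfies
\begin{equation}\label{eq:basic}
\no{x}\le\no{\xdag}\qquad\text{and}\qquad\|A(x-\xdag)\|_Y\le(1+\tau_2)\delta .
\end{equation}
\end{proposition}

\begin{proof}
Let $\|\yd\|_Y>\tau_1\delta$ and minimize $\no{x}$ subject to $\|Ax-\yd\|_Y^p\le(\tau_1\delta)^p$. A minimizer exists because closed balls of $\ell^1$ are weakly compact in $\ell^2$. It is not zero, and $\xdag$ is strictly feasible. Hence there is a positive Lagrange multiplier and the constraint is active, so the minimizer is a regularized solution. The estimates \eqref{eq:basic} are clear for $x=0$. Otherwise they follow from \eqref{eq:dp} and a comparison of $x$ with $\xdag$ in \eqref{eq:tik}.
\end{proof}

The hypothesis of the next proposition is a form of the robust null space property of compressed sensing (cf.~\cite[Chapter~4]{FR13}). A dual version is \cite[Assumption~2.1]{FHV16}.

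\begin{proposition}\label{pro:nsp}
Let $S\subset\N$ be finite and $K\ge0$. If
\begin{equation}\label{eq:nsp}
\no{P_Sh}\le\tfrac14\no{h}+K\|A_Uh\|_Y\qquad\text{for all }h\in\ell^1,
\end{equation}
then $E_U(\xdag,\delta)\le4\no{\xdag-P_S\xdag}+4(1+\tau_2)K\delta$. In particular, $U$ attains $\gamma$ if \eqref{eq:nsp} holds for every finite $S$ with $K=C\gamma_{|S|}$.
\end{proposition}

\begin{proof}
For $h=x-\xdag$, the first estimate in \eqref{eq:basic} and the triangle inequality give $\no{h}\le2\no{\xdag-P_S\xdag}+2\no{P_Sh}$. Now insert \eqref{eq:nsp} and the second estimate in \eqref{eq:basic}.
\end{proof}

\section{Attainable convergence rates}\label{s3}

The following theorem says that a rate which any method achieves on some orthonormal sequence, however small its span, is achieved by $\ell^1$-regularization in a complete basis.

\begin{theorem}\label{thm:main}
For a nondecreasing positive sequence $\gamma$ the following assertions are equivalent.
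\begin{itemize}
\item[(i)] $\gamma$ is attainable.
\item[(ii)] There are an orthonormal sequence $\{m^{(k)}\}_{k\in\N}$ in $X$, mappings $R_\delta:Y\to\ell^1$ and a constant $C$ such that $\no{R_\delta(\yd)-x}\le C\gamma_n\delta$ whenever $x$ has at most $n$ nonzero components and $\|\yd-\At\sum_kx_km^{(k)}\|_Y\le\delta$.
\item[(iii)] There are an orthonormal sequence $\{m^{(k)}\}_{k\in\N}$ in $X$ and $c>0$ such that
\begin{equation}\label{eq:crit}
\Bigl\|\sum_{k\in S}\At m^{(k)}\Bigr\|_Y\ge c\,\frac{|S|}{\gamma_{|S|}}\qquad\text{for all finite nonempty }S\subset\N .
\end{equation}
\end{itemize}
\end{theorem}

The obstacle in proving (i) is completeness. The basis must also span the directions in which $\At$ is almost zero. We will arrange that these directions have very slowly decaying coefficients, so that they hardly contribute to elements of moderate $\ell^1$-norm.

\begin{definition}\label{def:diffuse}
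Let $0<\eps<1$. A unit vector of $\ell^2$ with infinite support is \emph{$\eps$-diffuse} if its nonzero components can be enumerated as $v_1,v_2,\ldots$ such that
\begin{equation}\label{eq:diffuse}
|v_k|\sum_{i\le k}|v_i|\le\eps^2\sum_{i\ge k}v_i^2\qquad\text{for all }k\in\N .
\end{equation}
\end{definition}

Such vectors exist for every $\eps$. Indeed, if $v_k$ is proportional to $k^{-a}$ with $\frac12<a<1$, comparison with integrals gives \eqref{eq:diffuse} as soon as $(2a-1)/(1-a)\le\eps^2$.

\begin{lemma}\label{lem:complete}
Let $1>\eps_1\ge\eps_2\ge\ldots>0$, and let $v^{(j)}$, $j\in\N$, be $\eps_j$-diffuse vectors with disjoint supports. Then there are vectors $q^{(k)}$, $k\in\N$, which together with the $v^{(j)}$ form an orthonormal basis of $\ell^2$, such that for all $h\in\ell^1$ the coefficients $b_k:=\langle h,q^{(k)}\rangle$ and $a_j:=\langle h,v^{(j)}\rangle$ satisfy
\begin{equation}\label{eq:close}
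\no{b-h}\le\eps_1\no{h}\qquad\text{and}\qquad\sum_{j\ge J}|a_j|\le\eps_J\no{h}\quad\text{for all }J\in\N .
\end{equation}
\end{lemma}

\begin{proof}
First consider a single unit vector $v=(v_k)_{k\in\N}$ without zero components which satisfies \eqref{eq:diffuse}. Put
$$r_k:=\Bigl(\sum_{i\ge k}v_i^2\Bigr)^{1/2},\qquad z^{(k)}:=\frac1{r_k}\sum_{i\ge k}v_ie^{(i)},\qquad
q^{(k)}:=\frac{r_{k+1}}{r_k}e^{(k)}-\frac{v_k}{r_k}z^{(k+1)} .$$
Since $z^{(k)}=\frac{v_k}{r_k}e^{(k)}+\frac{r_{k+1}}{r_k}z^{(k+1)}$, the pair $z^{(k)},q^{(k)}$ is an orthonormal basis of $\lin\{e^{(k)},z^{(k+1)}\}$. By induction, $v=z^{(1)},q^{(1)},\ldots,q^{(k)}$ is an orthonormal basis of $\lin\{e^{(1)},\ldots,e^{(k)},z^{(k+1)}\}$. Hence $v,q^{(1)},q^{(2)},\ldots$ is an orthonormal basis of $\ell^2$.

The $k$th component of $q^{(i)}$ is $-v_iv_k/(r_ir_{i+1})$ for $i<k$, it is $r_{k+1}/r_k$ for $i=k$, and it vanishes for $i>k$. We have $r_ir_{i+1}\ge r_k^2$ for $i<k$ and $0\le1-r_{k+1}/r_k\le v_k^2/r_k^2$. Therefore
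$$\sum_{i}\bigl|\langle e^{(k)},q^{(i)}\rangle-e^{(k)}_i\bigr|\le\frac{|v_k|}{r_k^2}\sum_{i\le k}|v_i|\le\eps^2\le\eps .$$
Moreover, \eqref{eq:diffuse} implies $|v_k|\le\eps$. By linearity,
$$\sum_i\bigl|\langle h,q^{(i)}\rangle-h_i\bigr|\le\eps\no{h}\qquad\text{and}\qquad|\langle h,v\rangle|\le\eps\no{h}.$$

In the general case we apply this construction on the support of each $v^{(j)}$, and we put $q^{(k)}:=e^{(k)}$ if $k$ lies in none of the supports. Summing the estimates over the disjoint supports gives \eqref{eq:close}.
\end{proof}

Thus the map $h\mapsto b$ has an infinite dimensional kernel in $\ell^2$, although on $\ell^1$ it is a small perturbation of the identity. The idea of diluting unwanted vectors by an orthogonal matrix is known from the construction of orthonormal and quasi-greedy systems (cf.~\cite{KO97,Woj00}), and \cite{Ole20} completes an orthonormal system by perturbations that are small in the Hilbert norm. For our purpose smallness in $\ell^1$ is essential.

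Next we recall three classical facts about a weakly null sequence $(y_k)$ in a Banach space with $\inf_k\|y_k\|>0$.
\begin{itemize}
\item[(A)] (Brunel and Sucheston \cite{BS74}, cf.~\cite[Chapter~I]{BL84}.) After passing to a subsequence, there is a norm $\|\cdot\|_*$ on the finitely supported sequences with
$$\tfrac12\|b\|_*\le\Bigl\|\sum_kb_ky_k\Bigr\|\le2\|b\|_*\qquad\text{if }|\supp b|\le\min\supp b .$$
This norm satisfies $\|P_Sb\|_*\le\|b\|_*$ for all $S$, and it does not change if the nonzero components of $b$ are moved to other positions in the same order.
\item[(B)] (Odell \cite{Odell93}.) After passing to a subsequence, $\|\sum_{k\in S}b_ky_k\|\le3\|\sum_kb_ky_k\|$ for all $b\in\ell^1$ and all $S$ with $|S|\le\min S$.
\item[(C)] (Mazur's lemma, cf.~\cite[Section~1.a]{LT77}.) If $F$ is a finite dimensional subspace and $\eta>0$, then for all sufficiently large $k$ we have $\|f\|\le(1+\eta)\|f+ty_k\|$ for all $f\in F$ and $t\in\R$.
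\end{itemize}
The properties in (A) and (B) are inherited by further subsequences.

\begin{lemma}\label{lem:sub}
An orthonormal sequence satisfying \eqref{eq:crit} has a subsequence, again denoted by $\{m^{(k)}\}$, such that with $C_1:=48/c$
\begin{equation}\label{eq:sub}
\no{P_Sb}\le C_1\gamma_{|S|}\Bigl\|\sum_kb_k\At m^{(k)}\Bigr\|_Y\qquad\text{if }b\in\ell^1\text{ and }|S|\le(\min S)^2 .
\end{equation}
Every further subsequence satisfies \eqref{eq:sub} as well.
\end{lemma}

\begin{proof}
The sequence $y_k:=\At m^{(k)}$ is weakly null and $\|y_k\|_Y\ge c/\gamma_1$. We pass to a subsequence with the properties (A) and (B). By \eqref{eq:crit}, the number $\beta_n:=\|e^{(1)}+\dots+e^{(n)}\|_*$ is at least $cn/(2\gamma_n)$.

Let $b\ge0$ be supported in $\{1,\ldots,n\}$. The sum of its shifts by $0,1,\ldots,2n-2$ places has the value $\no{b}$ at each of the positions $n,\ldots,2n-1$. Hence $\beta_n\no{b}\le2n\|b\|_*$. Treating positive and negative parts separately, we obtain
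$$\no{b}\le\frac{4n}{\beta_n}\|b\|_*\le\frac{8\gamma_n}{c}\|b\|_*$$
for every $b$ with at most $n$ nonzero components. Together with (A) and (B) this proves the inequality in \eqref{eq:sub} for $|S|\le\min S$. The subsequence with indices $1,4,9,\ldots$ then satisfies \eqref{eq:sub}. The last assertion holds because the original index of a member of a subsequence is at least its new index.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i)$\Rightarrow$(ii) let $R_\delta$ select a regularized solution. For (ii)$\Rightarrow$(iii) let $\delta$ be any number larger than the left-hand side of \eqref{eq:crit}. The data $\yd=0$ are compatible with both $x=0$ and $x=\sum_{k\in S}e^{(k)}$, so $|S|\le2C\gamma_{|S|}\delta$. It remains to prove (iii)$\Rightarrow$(i).

\emph{Step 1: splitting the space.} Take the sequence from Lemma~\ref{lem:sub} and extend it to an enumerated orthonormal basis $Z$ of $X$. Fix $\eta_J>0$ with $\prod_J(1+\eta_J)\le2$. We select distinct elements $w^{(1)},m^{(1)},w^{(2)},m^{(2)},\ldots$ of $Z$ in this order, where from now on $m^{(J)}$ denotes the selected members of the sequence and $y_J:=\At m^{(J)}$. Let $w^{(J)}$ be the first element of $Z$ not yet selected, and put
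$$F_J:=\lin\{\At w^{(1)},\ldots,\At w^{(J)},y_1,\ldots,y_{J-1}\}.$$
By (C) we can choose $m^{(J)}$ so far out in the sequence that $\|f\|_Y\le(1+\eta_J)\|f+ty_J\|_Y$ for all $f\in F_J$ and $t\in\R$.

Every element of $Z$ is eventually selected, and the $m^{(J)}$ satisfy \eqref{eq:sub}. For $f\in F_J$ and $b\in\ell^1$, iteration gives $\|f\|_Y\le2\|f+\sum_{k\ge J}b_ky_k\|_Y$, and hence
\begin{equation}\label{eq:tail}
\Bigl\|\sum_{k\ge J}b_ky_k\Bigr\|_Y\le3\,\Bigl\|f+\sum_{k\ge J}b_ky_k\Bigr\|_Y .
\end{equation}

\emph{Step 2: the basis.} Choose a nonincreasing positive sequence $(\eps_j)$ with
\begin{equation}\label{eq:eps}
\eps_1+3C_1\|\At\|\sum_{j=1}^\infty\gamma_{j^2}\,\eps_j\le\frac14 .
\end{equation}
Choose $\eps_j$-diffuse vectors $v^{(j)}$ with disjoint supports, and let $q^{(k)}$ be as in Lemma~\ref{lem:complete}. Let $W:\ell^2\to X$ be the unitary operator with $Wq^{(k)}=m^{(k)}$ and $Wv^{(j)}=w^{(j)}$, and put $u^{(k)}:=We^{(k)}$. For this orthonormal basis $U$ and $h\in\ell^1$ we have
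\begin{equation}\label{eq:expand}
L_Uh=\sum_kb_km^{(k)}+\sum_ja_jw^{(j)},
\end{equation}
where $a$ and $b$ satisfy \eqref{eq:close}.

\emph{Step 3: the estimate.} For every $J$, formula \eqref{eq:expand} gives
$$Ah=f+\sum_{k\ge J}b_ky_k+\sum_{j>J}a_j\At w^{(j)}\qquad\text{with some }f\in F_J .$$
By \eqref{eq:tail} and \eqref{eq:close},
$$t_J:=\Bigl\|\sum_{k\ge J}b_ky_k\Bigr\|_Y\le3\|Ah\|_Y+3\|\At\|\,\eps_J\no{h}.$$
Let $|S|=n\ge1$ and $J:=\lceil\sqrt n\,\rceil$. For $i<J$ we apply \eqref{eq:sub} to the set $\{i\}$ and the sequence $P_{[i,\infty)}b$, and obtain $|b_i|\le C_1\gamma_1t_i$. We also apply \eqref{eq:sub} to $P_{[J,\infty)}b$ and the set $S\cap[J,\infty)$, which has at most $n\le J^2$ elements. This yields
\begin{align*}
\no{P_Sb}&\le C_1\gamma_1\sum_{i<J}t_i+C_1\gamma_nt_J\\
&\le3C_1\bigl(\gamma_1\sqrt n+\gamma_n\bigr)\|Ah\|_Y+3C_1\|\At\|\sum_{j\le J}\gamma_{j^2}\,\eps_j\no{h}.
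\end{align*}
The left-hand side of \eqref{eq:crit} is at most $\|\At\|\sqrt{|S|}$, so that
\begin{equation}\label{eq:root}
\sqrt n\le c^{-1}\|\At\|\,\gamma_n .
\end{equation}
From $\no{P_Sh}\le\no{P_Sb}+\eps_1\no{h}$ and \eqref{eq:eps} we now obtain \eqref{eq:nsp} with $K=3C_1(1+c^{-1}\gamma_1\|\At\|)\gamma_n$. Proposition~\ref{pro:nsp} completes the proof.
\end{proof}

\begin{remark}
Injectivity of $\At$ was not used in this proof. Even if $\At$ has an infinite dimensional kernel, condition (iii) yields a basis which attains $\gamma$, and $A_U$ is then injective on $\ell^1$.
\end{remark}

\begin{example}[H\"older rates]\label{ex:hoelder}
If $U$ attains $\gamma_n=n^\nu$ and $\sigma_n(\xdag)=O(n^{-\mu})$ with $\mu,\nu>0$, the choice $n=\lceil\delta^{-1/(\mu+\nu)}\rceil$ in \eqref{eq:phi} gives
\begin{equation}\label{eq:hoelder}
E_U(\xdag,\delta)=O\bigl(\delta^{\frac{\mu}{\mu+\nu}}\bigr)\qquad\text{as}\quad\delta\to0 .
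\end{equation}
\end{example}

\section{Rates for ill-posedness of type I and II}\label{s4}

We recall the classification from \cite{Nashed87}.

\begin{definition}
Equation \eqref{eq:op} is \emph{well-posed} if $\At$ has closed range. Otherwise it is \emph{ill-posed of type~I} if some infinite dimensional closed subspace of $Y$ lies in the range, and \emph{ill-posed of type~II} if none does.
\end{definition}

By \cite[Propositions~4.2 and~4.4]{FHV15}, type~II means that $\At$ is strictly singular, that is, bounded below on no infinite dimensional subspace. Compact operators are of type~II, and for Hilbert spaces $Y$ they are the only ones. The type always refers to \eqref{eq:op} here, since the equation $Ax=y$ on $\ell^1$ is of type~II in every case (cf.~\cite[Proposition~4.6]{FHV15}).

\begin{theorem}\label{thm:types}
\begin{itemize}
\item[]
\item[(a)] If \eqref{eq:op} is well-posed or ill-posed of type~I, then $\gamma$ is attainable if and only if $\inf_n\gamma_n/\sqrt n>0$.
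\item[(b)] If $\At$ is not compact, then $\gamma_n=n$ is attainable. If $\At$ is compact, no $\gamma$ is attainable.
\item[(c)] Let $Y$ be a closed subspace of an $L^q$-space, $1\le q<\infty$. If \eqref{eq:op} is ill-posed of type~II and $\At$ is not compact, then $q>2$, and $\gamma$ is attainable if and only if $\inf_n\gamma_n/n^{1-1/q}>0$.
\end{itemize}
In particular, for the spaces $Y$ in {\rm(c)}, which include the Hilbert spaces, an ill-posed equation is of type~I if and only if $\gamma_n=\sqrt n$ is attainable.
\end{theorem}

\begin{proof}
(a) The operator $\At$ is bounded below on an infinite dimensional subspace. Every orthonormal sequence in this subspace satisfies \eqref{eq:crit} if $\inf_n\gamma_n/\sqrt n>0$. Necessity is \eqref{eq:root}.

(b) If $\At$ is not compact, there is $c>0$ such that its restriction to the orthogonal complement of any finite dimensional subspace has norm larger than $c$. So we find inductively an orthonormal sequence with $\|\At m^{(k)}\|_Y\ge c$. By (B), applied to one-element sets, a subsequence satisfies $\|\sum_{k\in S}\At m^{(k)}\|_Y\ge c/3$ for all finite nonempty $S$. This is \eqref{eq:crit} with $\gamma_n=n$. If $\At$ is compact, then $\At m^{(k)}\to0$ for every orthonormal sequence, and \eqref{eq:crit} fails for $|S|=1$. (This obstruction was observed in \cite[Remark~5.3]{FHV16}.)

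(c) We use the following facts about a weakly null sequence $(y_k)$ in $L^q$ with $\inf_k\|y_k\|>0$. For $1\le q\le2$ it has a subsequence with a lower estimate $\|\sum_kb_ky_k\|\ge c\nt{b}$ (cf.~\cite{AF82,Raeb91}). For $q>2$ it has a subsequence equivalent to the unit vector basis of $\ell^2$ or of $\ell^q$ (cf.~\cite{KP62}).

If $y_k=\At m^{(k)}$ with orthonormal $m^{(k)}$, a lower $\ell^2$-estimate contradicts strict singularity. Since sequences with $\inf_k\|\At m^{(k)}\|_Y>0$ exist by the proof of (b), we have $q>2$. Moreover, every such sequence has a subsequence on which $\|\sum_{k\in S}\At m^{(k)}\|_Y$ lies between two positive multiples of $|S|^{1/q}$. So condition (iii) of Theorem~\ref{thm:main} holds exactly if $\inf_n\gamma_n/n^{1-1/q}>0$.
\end{proof}

\begin{remark}
Three ill-posed cases are distinguished in \cite[Remark~4.5]{FHV15}. For data in $L^q$ they correspond to three different behaviours of $\ell^1$-regularization in the best basis.
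\begin{itemize}
\item \textbf{Type I}: the rate is that of denoising in $\ell^2$.
\item \textbf{Type II, non-compact}: the rate is that of denoising in $\ell^q$.
\item \textbf{Type II, compact}: every rate must depend on the positions of the large coefficients.
\end{itemize}
So the denoising problems of \cite[Section~5]{FHV15} are the models for all non-compact operators into these spaces.
\end{remark}

In the $\ell^1$-norm the best rates for type~I and for well-posed equations coincide. The norm of $X$ separates the two cases, but only by an arbitrarily small margin. Let $D_U(\delta)$ be the supremum of $\|L_Ux-L_U\xdag\|_X$ over all $\no{\xdag}\le1$, all data of noise level $\delta$ and all regularized solutions $x$.

\begin{theorem}\label{thm:xnorm}
\begin{itemize}
\item[]
\item[(a)] For any $U$, we have $D_U(\delta)=O(\delta)$ as $\delta\to0$ if and only if \eqref{eq:op} is well-posed.
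\item[(b)] Let \eqref{eq:op} be ill-posed of type~I, and let $\chi(\delta)\to\infty$ as $\delta\to0$, however slowly. Then there is a basis $U$ which attains $\gamma_n=\sqrt n$ and satisfies $D_U(\delta)=O(\delta\chi(\delta))$.
\item[(c)] If $\At$ is compact, then $D_U(\delta)\ge1$ for all $U$ and all $\delta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\no{\xdag}\le1$ and $\|A\xdag\|_Y\le\delta$, the data $\yd=0$ show that $D_U(\delta)\ge\nt{\xdag}$. With $\xdag=e^{(k)}$ and large $k$ this gives (c). Applied to small multiples of an arbitrary $h\in\ell^1$, it shows that $D_U(\delta)=O(\delta)$ implies $\nt{h}\le C\|Ah\|_Y$, so $\At$ is bounded below by density. The converse in (a) follows from \eqref{eq:basic}.

For (b), let $\At$ be bounded below on the closed infinite dimensional subspace $M$. Carry out Step~1 in the proof of Theorem~\ref{thm:main} with $\gamma_n=\sqrt n$ and a sequence in $M$. On the closed subspace $M+\lin\{w^{(1)},\ldots,w^{(J)}\}$ the operator $\At$ is injective with closed range, so $\|\widetilde x\|_X\le K_J\|\At\widetilde x\|_Y$ there for some $K_J$. Choose $\delta_J$ strictly decreasing to zero such that $\chi(\delta)\ge K_J$ for $\delta\le\delta_J$. In Step~2 require in addition that $(K_J\|\At\|+1)\eps_J\le\delta_{J+1}$. By \eqref{eq:expand} and \eqref{eq:close}, the element $L_Uh$ lies within distance $\eps_J\no{h}$ of the above subspace. Hence
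$$\|L_Uh\|_X\le K_J\|Ah\|_Y+\delta_{J+1}\no{h}.$$
For $\delta_{J+1}<\delta\le\delta_J$ and $h=x-\xdag$, the estimates \eqref{eq:basic} give $D_U(\delta)\le(1+\tau_2)\delta\chi(\delta)+2\delta$.
\end{proof}

The last assertion of Theorem~\ref{thm:types} needs some hypothesis on $Y$. To show this, and for later use, we record a simple lemma.

\begin{lemma}\label{lem:flat}
Let $M\subset\ell^2$ be a closed infinite dimensional subspace, $N\in\N$ and $\eta>0$. There is a finitely supported unit vector $z$ with $z_1=\dots=z_N=0$, $\nin{z}\le\eta$ and $\dist(z,M)\le\eta$.
\end{lemma}

\begin{proof}
The elements of $M$ whose first $N$ components vanish form an infinite dimensional subspace. The embedding of $\ell^2$ into $\ell^3$ is strictly singular (cf.~\cite{GT63}), so this subspace contains unit vectors of arbitrarily small $\ell^3$-norm, and hence of small $\ell^\infty$-norm. Truncate such a vector and normalize it.
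\end{proof}

\begin{example}[weak $\ell^2$]
Let $Y$ be the space of sequences with finite norm $\|y\|_Y:=\sup_S|S|^{-1/2}\no{P_Sy}$, and let $\At$ be the embedding of $\ell^2$ into $Y$. The unit sequences satisfy \eqref{eq:crit} with $\gamma_n=\sqrt n$. Nevertheless the equation is of type~II. Given $M$ and $K\in\N$, Lemma~\ref{lem:flat} provides disjointly supported unit vectors $z^{(1)},\ldots,z^{(K)}$, arbitrarily close to $M$, with $\nin{z^{(l)}}\no{z^{(i)}}\le K^{-2}$ for $i<l$. For each $S$ the numbers $|S|^{-1/2}\no{P_Sz^{(l)}}$ are at most one, and the product of any two of them is at most $K^{-2}$. So at most one of them exceeds $1/K$. Thus $\sum_lz^{(l)}$ has norm at most $2$ in $Y$ and norm $\sqrt K$ in $\ell^2$, and $\At$ is not bounded below on $M$.
\end{example}

\section{The special case of Hilbert data spaces}\label{s5}

Now let $Y$ be a Hilbert space. We put
$$s_k:=\inf\bigl\{\|\At-F\|:\operatorname{rank}F<k\bigr\},\qquad s_\infty:=\lim_{k\to\infty}s_k,\qquad
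\Gamma_n:=\Bigl(\sum_{k=1}^ns_k^{-2}\Bigr)^{1/2}.$$
The number $s_\infty$ is the maximum of the essential spectrum of $|\At|=(\At^*\At)^{1/2}$, and the $s_k>s_\infty$ are the eigenvalues of $|\At|$ above it, counted with multiplicity (cf.~\cite[Chapter~II]{GK69}). Type~II means $s_\infty=0$. In that case $\Gamma_n/\sqrt n\to\infty$, and otherwise $\Gamma_n/\sqrt n\to1/s_\infty$.

We first show that bases with the denoising rate are dense. Here $\Pi_M$ denotes the orthogonal projection onto $M$.

\begin{theorem}\label{thm:rotate}
Let $U_0$ be an orthonormal basis of $X$, let $M\subset X$ be a closed infinite dimensional subspace, and let $0<\theta\le\pi/2$. There is a unitary operator $R$ on $X$ with $\|R-I\|\le\theta$ such that the basis $U=RU_0$ satisfies
\begin{equation}\label{eq:rotate}
\no{P_Sh}\le\frac14\no{h}+\frac{\sqrt{|S|}}{\sin\theta}\,\|\Pi_ML_Uh\|_X
\end{equation}
for all $h\in\ell^1$ and all finite $S$. Consequently, if \eqref{eq:op} is of type~I, every orthonormal basis has arbitrarily small rotations which attain $\gamma_n=\sqrt n$.
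\end{theorem}

\begin{proof}
We identify $X$ with $\ell^2$ by means of $U_0$. Put $\eps:=\frac1{12}\sin\theta$, $\beta:=\eps^2/4$ and $c_l:=(\beta(1-\beta)^l)^{1/2}$ for $l\ge0$. Run through the pairs $(j,l)$ with $j\ge1$, $l\ge0$ in an order in which $l$ increases for each fixed $j$. By Lemma~\ref{lem:flat} we can choose unit vectors $z^{(j,l)}$ with disjoint finite supports such that
$$\dist(z^{(j,l)},M)\le\eps\,2^{-j-l-1}\qquad\text{and}\qquad\nin{z^{(j,l)}}\sum_{i<l}\no{z^{(j,i)}}\le c_l^2 .$$
Then $v^{(j)}:=\sum_lc_lz^{(j,l)}$ are unit vectors with disjoint supports, and we have $\sum_j\dist(v^{(j)},M)\le\eps$.

Enumerate the nonzero components of $v^{(j)}$ block by block, and by decreasing modulus within each block. Let $v_k$ belong to block $l$. This block contributes at most $c_l^2$ to $|v_k|\sum_{i\le k}|v_i|$, because $|v_kv_i|\le v_i^2$ there. The earlier blocks together also contribute at most $c_l^2$. On the other hand, $\sum_{i\ge k}v_i^2\ge(1-\beta)^{l+1}$. Since $2\beta/(1-\beta)\le\eps^2$, each $v^{(j)}$ is $\eps$-diffuse.

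Take $q^{(k)}$, $a$ and $b$ from Lemma~\ref{lem:complete} with $\eps_j=\eps$, and define
$$Rq^{(k)}:=\cos\theta\,q^{(k)}+\sin\theta\,v^{(k)},\qquad Rv^{(k)}:=-\sin\theta\,q^{(k)}+\cos\theta\,v^{(k)} .$$
This operator is unitary, $\|R-I\|=2\sin(\theta/2)\le\theta$, and $L_Uh=Rh$. We have
$$b_k\sin\theta+a_k\cos\theta=\langle Rh,v^{(k)}\rangle=\langle\Pi_MRh,v^{(k)}\rangle+\langle Rh,v^{(k)}-\Pi_Mv^{(k)}\rangle .$$
Summing moduli over $k\in S$ and using Bessel's inequality, we get
$$\sin\theta\,\no{P_Sb}\le\sqrt{|S|}\,\|\Pi_MRh\|_X+\eps\nt{h}+\no{a}.$$
By \eqref{eq:close} it follows that $\sin\theta\,\no{P_Sh}\le\sqrt{|S|}\,\|\Pi_MRh\|_X+3\eps\no{h}$, which is \eqref{eq:rotate}.

For the last assertion let $M$ be the spectral subspace of $|\At|$ for the interval $[s_\infty/2,2s_\infty]$. It has infinite dimension, and $\|\Pi_M\widetilde x\|_X\le2s_\infty^{-1}\|\At\widetilde x\|_Y$ for all $\widetilde x\in X$. So Proposition~\ref{pro:nsp} applies.
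\end{proof}

The next theorem covers both types with one formula.

\begin{theorem}\label{thm:best}
\begin{itemize}
\item[]
\item[(a)] For every orthonormal basis $U$, every $\xdag\in\ell^1$ and every $\delta>0$,
$$E_U(\xdag,\delta)\ge\tfrac14\,\varphi_\Gamma(\xdag,\delta).$$
\item[(b)] There is a basis $U$ with $E_U(\xdag,\delta)\le16(1+\tau_2)\,\varphi_\Gamma(\xdag,\delta)$ for all $\delta>0$ and all $\xdag\in\ell^1$ with $|\xdag_1|\ge|\xdag_2|\ge\ldots$
\item[(c)] For every $\xdag\in\ell^1$ and every $\delta>0$,
$$\tfrac14\,\varphi_\Gamma(\xdag,\delta)\le\inf_UE_U(\xdag,\delta)\le16(1+\tau_2)\,\varphi_\Gamma(\xdag,\delta).$$
\end{itemize}
\end{theorem}

Part (a) rests on a sharp matrix inequality, which says that among all matrices with given eigenvalues a diagonal one is extremal. Its proof combines a potential function with the device, familiar from discrepancy theory (cf.~\cite{BF81}), of moving a vector until one more coordinate reaches a threshold.

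\begin{lemma}\label{lem:matrix}
Let $d_1\ge\dots\ge d_N>0$ and $\lambda_1\ge\dots\ge\lambda_N>0$. Let $G$ be a symmetric $N\times N$ matrix whose $k$th largest eigenvalue is at most $\lambda_k$ for each $k$, and let $Q:=\{g\in\R^N:|g_k|\le d_k\text{ for all }k\}$. Then
\begin{equation}\label{eq:matrix}
\max_{g\in Q}\bigl(2\no{g}-\langle Gg,g\rangle\bigr)\ge\sum_{k=1}^N\,\max_{0\le t\le d_k}\bigl(2t-\lambda_kt^2\bigr),
\end{equation}
with equality for $G=\operatorname{diag}(\lambda_1,\ldots,\lambda_N)$.
\end{lemma}

\begin{proof}
For $\lambda>0$ and $|t|\le d_k$ put $\rho_k(\lambda):=\min\{d_k,1/\lambda\}$ and
$$V_k(t,\lambda):=2|t|+\int_\lambda^\infty\bigl(\rho_k(\xi)^2-t^2\bigr)_+\,d\xi .$$
Integration gives
\begin{equation}\label{eq:V0}
V_k(0,\lambda)=\max_{0\le t\le d_k}(2t-\lambda t^2)=
\begin{cases}1/\lambda,&\lambda d_k\ge1,\\ 2d_k-\lambda d_k^2,&\lambda d_k<1,\end{cases}
\end{equation}
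and
\begin{equation}\label{eq:V}
V_k(t,\lambda)=\begin{cases}V_k(0,\lambda)+\lambda t^2,&|t|\le\rho_k(\lambda),\\ 2|t|,&|t|\ge\rho_k(\lambda).\end{cases}
\end{equation}
For the first line of \eqref{eq:V} with $t\ne0$, note that the integration extends over $[\lambda,1/|t|]$ and that $V_k(0,1/|t|)=|t|$. Define
$$\Psi(g,\lambda):=\sum_{k=1}^NV_k(g_k,\lambda)-\langle Gg,g\rangle,\qquad\Psi_m:=\max_{g\in Q}\Psi(g,\lambda_m).$$

Fix $m\in\{1,\ldots,N\}$. Among the maximizers of $\Psi(\cdot,\lambda_m)$ choose $g$ such that the set $S:=\{k:|g_k|<\rho_k(\lambda_m)\}$ has the fewest elements. We claim that $|S|<m$. Otherwise the Courant--Fischer theorem provides $v\ne0$ supported in $S$ with $\langle Gv,v\rangle\le\lambda_m\nt{v}^2$. Consider the compact interval of those $t$ for which $|g_k+tv_k|\le\rho_k(\lambda_m)$ for all $k\in S$. By \eqref{eq:V}, on this interval $\Psi(g+tv,\lambda_m)$ is a polynomial in $t$ of degree at most two, and the coefficient of $t^2$ is $\lambda_m\nt{v}^2-\langle Gv,v\rangle\ge0$. So its maximum is taken at an endpoint. This endpoint gives a maximizer with a smaller set $S$, a contradiction.

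For $m=1$ the set $S$ is empty. By \eqref{eq:V}, $\Psi_1$ is therefore at most the left-hand side of \eqref{eq:matrix}. For $m\ge2$, raising $\lambda$ from $\lambda_m$ to $\lambda_{m-1}$ changes $V_k(g_k,\lambda)$ only for $k\in S$. Since $|S|<m$ and $\rho_1\ge\dots\ge\rho_N$, we obtain
$$\Psi_{m-1}\ge\Psi(g,\lambda_{m-1})\ge\Psi_m-\sum_{k<m}\int_{\lambda_m}^{\lambda_{m-1}}\rho_k(\xi)^2\,d\xi .$$
We sum over $m$ and use $\Psi_N\ge\Psi(0,\lambda_N)$ to get
$$\Psi_1\ge\sum_{k=1}^N\Bigl(\int_{\lambda_N}^\infty\rho_k(\xi)^2\,d\xi-\int_{\lambda_N}^{\lambda_k}\rho_k(\xi)^2\,d\xi\Bigr)=\sum_{k=1}^NV_k(0,\lambda_k).$$
By \eqref{eq:V0} this proves \eqref{eq:matrix}. For the diagonal matrix the maximization separates, which gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
(a) We first show that for all $z\in\ell^1$
\begin{equation}\label{eq:box}
\sup\bigl\{\no{g}:\ |g_k|\le|z_k|\text{ for all }k,\ \|Ag\|_Y\le\delta\bigr\}\ge\tfrac38\,\varphi_\Gamma(z,\delta).
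\end{equation}
The function $\varphi_\Gamma(\cdot,\delta)$ is Lipschitz on $\ell^1$ with constant one, so by truncation we may assume that $z\ne0$ has finite support. Enumerate the support so that the moduli $d_1,\ldots,d_N$ of the components do not increase, and let $H$ be the Gram matrix of the corresponding vectors $\At u^{(k)}$. Its $k$th largest eigenvalue is at most $s_k^2$.

Put $\Phi:=\varphi_\Gamma(z,\delta)>0$ and $\kappa:=\Phi/\delta^2$. We apply Lemma~\ref{lem:matrix} with $G=\kappa H$ and $\lambda_k=\kappa s_k^2$. The indices with $\lambda_kd_k\ge1$ form an initial segment $\{1,\ldots,n\}$, possibly empty. By \eqref{eq:V0}, the right-hand side of \eqref{eq:matrix} is at least
$$\frac{\Gamma_n^2}{\kappa}+\sigma_n(z)\ge\Gamma_n\delta-\frac{\kappa\delta^2}4+\sigma_n(z)\ge\frac34\Phi .$$
So there is $g\in Q$ with $2\no{g}\ge(\frac34+r^2)\Phi$, where $r:=\langle Hg,g\rangle^{1/2}/\delta$. The vector $g/\max\{1,r\}$ satisfies the constraints in \eqref{eq:box} and has norm at least $\frac38\Phi$. This proves \eqref{eq:box}.

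Now let $z$ be a regularized solution for the noise level $\delta$ and the exact data $y=A\xdag$, and write $E:=E_U(\xdag,\delta)$. Then $\no{z-\xdag}\le E$. If $z=0$, then $E\ge\sigma_0(\xdag)\ge\varphi_\Gamma(\xdag,\delta)$. Otherwise $z$ minimizes \eqref{eq:tik} for some $\alpha>0$. This means that $A^*\eta\in\alpha\,\partial\no{\cdot}(z)$ for a subgradient $\eta$ of $\frac1p\|\cdot\|_Y^p$ at $y-Az$.

Let $g$ satisfy the constraints in \eqref{eq:box}. Each component of $z\pm g$ is zero or has the sign of the corresponding component of $z$, so $\partial\no{\cdot}(z)\subset\partial\no{\cdot}(z\pm g)$. Hence $z\pm g$ minimizes \eqref{eq:tik} for the data $y\pm Ag$, with the same $\alpha$ and the same residual. Thus both $z+g$ and $z-g$ are regularized solutions for data of noise level $\delta$, and $\no{g}\le E$. With \eqref{eq:box} we conclude that
$$\varphi_\Gamma(\xdag,\delta)\le\varphi_\Gamma(z,\delta)+\no{z-\xdag}\le\tfrac83E+E\le4E .$$

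(b) By Proposition~\ref{pro:nsp} it suffices to find $U$ with
\begin{equation}\label{eq:ordered}
\sum_{k=1}^n|h_k|\le\tfrac14\no{h}+4\Gamma_n\|Ah\|_Y\qquad\text{for all }n\in\N,\ h\in\ell^1 .
\end{equation}
If $\At$ is compact, we take its singular basis. Then $\|Ah\|_Y^2=\sum_ks_k^2h_k^2$, and \eqref{eq:ordered} follows from the Cauchy--Schwarz inequality.

Otherwise let $N$ be the number of indices with $s_k>2s_\infty$. Let $u^{(1)},\ldots,u^{(N)}$ be corresponding orthonormal eigenvectors of $|\At|$, and let $X'$ be their orthogonal complement. It contains the spectral subspace $M$ for $[s_\infty/2,2s_\infty]$. Let $\{u^{(k)}\}_{k>N}$ be a basis of $X'$ given by Theorem~\ref{thm:rotate} with $\theta=\pi/2$. We have
$$\|Ah\|_Y^2\ge\sum_{k\le N}s_k^2h_k^2+\frac{s_\infty^2}4\|\Pi_ML_Uh\|_X^2 .$$
For $n\le N$ we argue as before. For $n>N$, \eqref{eq:rotate} and the Cauchy--Schwarz inequality give
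$$\sum_{k=1}^n|h_k|\le\frac14\no{h}+\Bigl(\Gamma_N^2+\frac{4(n-N)}{s_\infty^2}\Bigr)^{1/2}\|Ah\|_Y .$$
This implies \eqref{eq:ordered}, because $s_k\le2s_\infty$ for $k>N$.

(c) For each $n$, rearrange the basis from (b) so that its first $n$ members occupy the positions of the $n$ largest moduli of $\xdag$. Then apply \eqref{eq:ordered} and Proposition~\ref{pro:nsp}, and take the infimum over $n$.
\end{proof}

\begin{remark}\label{rem:lower}
The lower bound is not caused by the method. Its proof also applies to every $\alpha>0$ chosen a priori. Moreover, the data $\yd=0$ are compatible with both $g$ and $-g$ in \eqref{eq:box}. So every reconstruction method has worst-case error at least $\frac38\varphi_\Gamma(\xdag,\delta)$ on the set $\{x:|x_k|\le|\xdag_k|\text{ for all }k\}$.

If $Y$ is only a Banach space, the proof of (a) remains valid with $H:=\|\At\|^2I$ and $\|\At\|$ in place of every $s_k$. Hence, for a basis which attains $\gamma_n=\sqrt n$, the error $E_U(\xdag,\delta)$ is bounded above and below by constant multiples of $\inf_n(\sigma_n(\xdag)+\delta\sqrt n)$, for each $\xdag$ and $\delta$.
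\end{remark}

As a consequence we obtain a converse result. In contrast to those of \cite{MH21}, it holds in an arbitrary orthonormal basis.

\begin{corollary}\label{cor:converse}
Let $U$ be any orthonormal basis, $\xdag\in\ell^1$ and $\mu>0$.
\begin{itemize}
\item[(a)] If $s_k=O(k^{-\zeta})$ with $\zeta\ge0$ and \eqref{eq:hoelder} holds with $\nu=\zeta+\frac12$, then $\sigma_n(\xdag)=O(n^{-\mu})$.
\item[(b)] If \eqref{eq:op} is of type~II and \eqref{eq:hoelder} holds with $\nu=\frac12$, then $\sigma_n(\xdag)=o(n^{-\mu})$.
\end{itemize}
\end{corollary}

\begin{proof}
By monotonicity, $\varphi_\Gamma(\xdag,\delta)\ge\min\{\sigma_n(\xdag),\Gamma_n\delta\}$ for every $n$. We insert $\delta=Bn^{-\mu-\nu}$ with $B>0$. Theorem~\ref{thm:best}\,(a) and \eqref{eq:hoelder} give, for large $n$,
$$\min\bigl\{n^\mu\sigma_n(\xdag),\;B\,\Gamma_nn^{-\nu}\bigr\}\le C\,B^{\frac\mu{\mu+\nu}},$$
where $C$ does not depend on $B$. In case (a) we have $\inf_n\Gamma_nn^{-\nu}>0$, so for large $B$ the second term exceeds the right-hand side and the first term is bounded. In case (b) the second term tends to infinity for each $B$, and we let $B\to0$.
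\end{proof}

So if a single solution with $\sigma_n(\xdag)\asymp n^{-\mu}$ is recovered at the denoising rate in a single basis, then the equation is not of type~II, and in a suitable basis all solutions are recovered at the denoising rate.

\begin{example}[Ces\`aro operator]
The operator $[\At x]_n=\frac1n\sum_{k\le n}x_k$ on $\ell^2$ is of type~I. In the standard basis, \cite[Example~3.7]{FHV15} gives \eqref{eq:hoelder} with $\nu=\frac32$ if $\sum_{k>n}|\xdag_k|\le Kn^{-\mu}$ for all $n$. This exponent cannot be improved uniformly on such classes, since $h=n^{-\mu-1}\sum_{n<k\le3n}(-1)^ke^{(k)}$ satisfies $\no{h}=2n^{-\mu}$ and $\nt{Ah}\le n^{-\mu-3/2}$. By Theorem~\ref{thm:rotate}, an arbitrarily small rotation of the basis gives $\nu=\frac12$, wherever the large coefficients are located. The gap between this problem and denoising, noted at the end of \cite{FHV15}, is therefore due to the basis.
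\end{example}

\begin{example}[compact operators]
Let $s_k\asymp k^{-\zeta}$ with $\zeta>0$, as in \cite[Example~3.8]{FHV15}. Then $\Gamma_n\asymp n^{\zeta+1/2}$, and for nonincreasing $|\xdag_k|$ the singular basis gives \eqref{eq:hoelder} with $\nu=\zeta+\frac12$. By Theorem~\ref{thm:best}, no orthonormal basis improves on the singular basis by more than a constant factor, for any such sequence and any noise level.
\end{example}

\begin{example}[deconvolution]
Let $X=Y=L^2(\R^d)$, and let $M$ consist of the functions whose Fourier transform is supported in the closed unit ball. Apply Theorem~\ref{thm:rotate} to any orthonormal basis, for instance a wavelet basis. By \eqref{eq:rotate}, the rotated basis attains $\gamma_n=\sqrt n$ simultaneously for all injective convolution operators whose kernel is integrable and has a Fourier transform without zeros in that ball. This includes all Gaussian kernels. Hence the backward heat equation on $\R^d$, although severely ill-posed in the scale of Sobolev spaces, has the rate \eqref{eq:hoelder} with $\nu=\frac12$ in this basis. On a bounded domain with Dirichlet boundary conditions the same equation is of type~II, and Corollary~\ref{cor:converse} excludes this rate for $\sigma_n(\xdag)\asymp n^{-\mu}$ in every basis.
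\end{example}

\begin{thebibliography}{99}

\bibitem{AF82} D.~J. Aldous and D.~H. Fremlin, Colacunary sequences in $L$-spaces, \emph{Studia Math.} 71 (1981/82), 297--304.

\bibitem{BL84} B.~Beauzamy and J.-T. Laprest\'e, \emph{Mod\`eles \'etal\'es des espaces de Banach}, Hermann, Paris, 1984.

\bibitem{BF81} J.~Beck and T.~Fiala, ``Integer-making'' theorems, \emph{Discrete Appl. Math.} 3 (1981), 1--8.

\bibitem{BS74} A.~Brunel and L.~Sucheston, On $B$-convex Banach spaces, \emph{Math. Systems Theory} 7 (1974), 294--299.

\bibitem{BFH13} M.~Burger, J.~Flemming and B.~Hofmann, Convergence rates in $\ell^1$-regularization if the sparsity assumption fails, \emph{Inverse Problems} 29 (2013), 025013.

\bibitem{FG18} J.~Flemming and D.~Gerth, Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization, \emph{J. Inverse Ill-Posed Probl.} 26 (2018), 85--94.

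\bibitem{FH25} J.~Flemming and B.~Hofmann, New aspects of ill-posedness classification in Banach spaces, arXiv:2511.06690.

\bibitem{FHV15} J.~Flemming, B.~Hofmann and I.~Veseli\'c, On $\ell^1$-regularization in light of Nashed's ill-posedness concept, \emph{Comput. Methods Appl. Math.} 15 (2015), 279--289.

\bibitem{FHV16} J.~Flemming, B.~Hofmann and I.~Veseli\'c, A unified approach to convergence rates for $\ell^1$-regularization and lacking sparsity, \emph{J. Inverse Ill-Posed Probl.} 24 (2016), 139--148.

\bibitem{FR13} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, New York, 2013.

\bibitem{GK69} I.~C. Gohberg and M.~G. Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, Amer. Math. Soc., Providence, 1969.

\bibitem{GT63} S.~Goldberg and E.~Thorp, On some open questions concerning strictly singular operators, \emph{Proc. Amer. Math. Soc.} 14 (1963), 334--336.

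\bibitem{HK25} B.~Hofmann and S.~Kindermann, Classification of ill-posedness for bounded linear operators in Banach spaces, preprint, 2025.

\bibitem{HM19} T.~Hohage and P.~Miller, Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces, \emph{Inverse Problems} 35 (2019), 065005.

\bibitem{KP62} M.~I. Kadec and A.~Pe{\l}czy\'nski, Bases, lacunary sequences and complemented subspaces in the spaces $L_p$, \emph{Studia Math.} 21 (1962), 161--176.

\bibitem{KO97} S.~Kostyukovsky and A.~Olevskii, Note on decreasing rearrangement of Fourier series, \emph{J. Appl. Anal.} 3 (1997), 137--142.

\bibitem{LT77} J.~Lindenstrauss and L.~Tzafriri, \emph{Classical Banach Spaces I}, Springer, Berlin, 1977.

\bibitem{MH21} P.~Miller and T.~Hohage, Maximal spaces for approximation rates in $\ell^1$-regularization, \emph{Numer. Math.} 149 (2021), 341--374.

\bibitem{Nashed87} M.~Z. Nashed, A new approach to classification and regularization of ill-posed operator equations, in: \emph{Inverse and Ill-Posed Problems (Sankt Wolfgang, 1986)}, Academic Press, Boston, 1987, 53--75.

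\bibitem{Odell93} E.~Odell, On Schreier unconditional sequences, \emph{Contemp. Math.} 144 (1993), 197--201.

\bibitem{Ole20} V.~Olevskii, Completion by perturbations, arXiv:2008.12877.

\bibitem{Raeb91} F.~R\"abiger, Lower $2$-estimates for sequences in Banach lattices, \emph{Proc. Amer. Math. Soc.} 111 (1991), 81--83.

\bibitem{RBHR26} A.~Rastogi, T.~A. Bubba, T.~Helin and L.~Ratti, Statistical inverse learning and $\ell^1$-regularization, arXiv:2607.07468.

\bibitem{Woj00} P.~Wojtaszczyk, Greedy algorithm for general biorthogonal systems, \emph{J. Approx. Theory} 107 (2000), 293--314.

\end{thebibliography}

\end{document}
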